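# Can a private learner beat chance on a noisy tail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanyal, Hu and Yang showed that, on long-tailed data, differential privacy harms subpopulations with fewer than about $1/\epsilon$ training examples. Their theorems treat a subpopulation as a single point, while their synthetic experiments use Gaussian clusters with random binary labels. We show that this difference is decisive. Take $N$ such clusters in dimension $\Theta(\log N)$, any fixed amount of noise, and $\lambda$ examples per cluster. As $N\to\infty$, every $(\epsilon,\delta)$-private learner has minority error at least $1/2-\delta\lambda-o(1)$, however large the constant $\epsilon$ is. Without privacy, error $e^{-\lambda}/2+o(1)$ is attainable. Our bound is tight up to $(\delta\lambda)^2$, and for small $\delta$ each cluster needs $\Theta(\log N/\epsilon)$ examples. For arbitrary models of subpopulations, we also characterise when a private learner can beat chance on the tail.

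## 1 Introduction

Models trained on personal data are expected to protect the people in the training set and to work well for small groups. The first demand is usually formalised as *differential privacy* (DP). A common measure for the second is the *accuracy discrepancy*, the amount by which the error on a minority exceeds the overall error. Private training often widens this gap [3].

Sanyal, Hu and Yang [1] explain this through long tails. Their minority consists of $N$ subpopulations, each a single point (an *atom*) with an independent label. For uniform binary labels and small $\delta$, they show that a subpopulation seen fewer than about $(\log 2)/\epsilon$ times is misclassified with probability at least $1/6$. For atoms this threshold has the right order: a large constant multiple of $1/\epsilon$ examples makes a subpopulation safe, whatever the length of the tail.

We ask how far their lower bound can be improved when members of a subpopulation are not exact copies of each other. On the distribution that their experiments use in place of atoms, it can be improved all the way to chance.

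**Contributions**

- Theorem 1 shows that any fixed amount of feature noise makes $\epsilon$ useless on a long tail. To first order, the best private strategy is to publish a $\delta$ fraction of the records.
- Theorem 2 covers every model of subpopulations. For fixed $\epsilon$ and $\lambda$, the best purely private advantage over chance is polynomially equivalent to a parameter of data-independent feature maps.
- Theorem 3 finds the number of examples that each subpopulation needs, up to constants and uniformly as the noise tends to zero.

### Related works

Feldman [2] connected long tails to the cost of privacy. As in [1], the harm there falls on rarely seen subpopulations. Cummings et al. [4] show that pure DP and exact fairness force trivial accuracy. Theorem 1 gives a similar conclusion for approximate DP and approximate fairness. Recent analyses of long-tailed data [7, 8] concern DP-SGD, whereas our lower bounds hold for all learners.

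The closest results are memorisation lower bounds, which imply lower bounds for DP. The cluster task of Brown et al. [5] has $N$ classes and vanishing correlation within clusters, and their bound counts only clusters seen once. In their next-symbol task, each subpopulation is hard by itself. Feldman, Kornowski and Lyu [6] allow many examples per cluster, focus on correlation about $d^{-1/4}$, and handle mixtures by summing over clusters.

In our setting a label is one bit and the correlation can be arbitrarily close to one. A fixed number of clusters is privately learnable from $O(1/\epsilon)$ examples each, so summing single-cluster bounds cannot give our results. Extra logarithmic factors have also appeared in private PAC learning, for specially built classes and polynomially small $\delta$ [9, 10]. Theorem 2 can be read as a long-tail counterpart of the empirical finding that private learning needs better features [11].

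Several of our tools are borrowed. The parameter in Theorem 2 is a form of local-versus-global correlation [12], for an operator also used in contrastive learning [13]. Splitting a smoothed function by its spectrum is standard [14]. Lemma 3 combines a likelihood-ratio argument in the style of [15] with the comparison in [6] between information about a sample and about its prototype. The learners in Theorem 3 use the exponential mechanism [16] over a probabilistic representation [17], a PAC-Bayes analysis [18], and a device modelled on Poisson matching [19].

## 2 Theoretical results

### 2.1 Problem setup

A *subpopulation model* consists of a distribution $\pi$ over prototypes $z$ and, for each $z$, a distribution $K(z)$ on a feature space $X$. Spaces are standard Borel, maps are measurable, and logarithms are natural.

**Definition 1 (Long-tailed distribution).** Draw $N\ge3$ independent pairs $(z_i,y_i)$, where $z_i\sim\pi$ and $y_i$ is an independent uniform sign. A *minority example* is $(x,y_i)$, with $i$ uniform in $[N]$ and $x\sim K(z_i)$. Given the pairs, the dataset $S$ has $m$ independent examples. Each is a minority example with probability $p$. Otherwise it comes from a majority distribution that lives outside $X$ and does not depend on the pairs.

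The learner knows $\pi,K,N$ and $p$, but sees neither the prototypes nor the indices $i$. Each subpopulation has $\lambda=pm/N$ examples on average. The regime $N/m\to c$ of [1] is the regime $\lambda\to p/c$.

**Definition 2 (Hypercube model).** Here $\pi$ is uniform on $\{\pm1\}^d$ and $K(z)=\mathcal N(z,\sigma^2I_d)$, with $\sigma>0$. Writing $\Phi$ for the standard normal distribution function, put
$$\theta=\Phi(-1/\sigma),\qquad d_0=\big\lceil 600(1-2\theta)^{-4}\log N\big\rceil,\qquad \ell=\log\Big(e+\frac{2d}{\log N}\Big).$$

Thus $\theta$ is the probability that noise changes the sign of a coordinate, and $d\ge d_0$ keeps the clusters well separated. For $d=\Theta(\log N)$ this is, up to constants, the minority distribution of [1, Section 3.1].

### 2.2 Privacy, error, and advantage

**Definition 3 (Differential privacy).** A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one example.

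Let $\mathrm{err}$ and $\mathrm{err}_2$ be the test errors on the whole population and on the minority, averaged over all randomness. The accuracy discrepancy is $\Gamma=\mathrm{err}_2-\mathrm{err}$.

On $X$, we identify a possibly randomised classifier with its mean prediction $h:X\to[-1,1]$. Let $P$ be the law of $x\sim K(z)$ when $z\sim\pi$, and define
$$Th(z)=\mathbb E_{x\sim K(z)}h(x).$$
The operator $T$ is a contraction from $L^2(P)$ to $L^2(\pi)$. By symmetry between subpopulations, the learner's *advantage* on the minority is
$$\mathrm{adv}:=1-2\,\mathrm{err}_2=\mathbb E[y_1\,Th(z_1)],\qquad h=\mathcal A(S).$$

### 2.3 Privacy at the cost of the whole tail

**Theorem 1.** *In the hypercube model, fix $\sigma,\epsilon>0$ and $\delta\in[0,1)$. Let $N\to\infty$ with $\lambda$ bounded and $d_0\le d\le N^{o(1)}$.*

*(a) Every $(\epsilon,\delta)$-DP learner satisfies*
$$\mathrm{err}+\Gamma=\mathrm{err}_2\ \ge\ \tfrac12-\delta\lambda-o(1).$$

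*(b) If $2\delta\le1-e^{-\epsilon}$, some $(\epsilon,\delta)$-DP learner has $\mathrm{err}_2\le\frac12e^{-2\delta\lambda}+o(1)$.*

*(c) Some non-private learner has $\mathrm{err}_2\le\frac12e^{-\lambda}+o(1)$.*

The bounds in (a) and (b) differ by at most $(\delta\lambda)^2+o(1)$. When $\delta\lambda$ is small, an accurate private learner has discrepancy close to $1/2$ or more, and a fair one has essentially trivial accuracy.

**An illustrative example** On atoms, predict $y$ with probability proportional to $e^{\epsilon n_y/2}$, where $n_y$ counts the atom's examples labelled $y$. This exponential mechanism is $(\epsilon,0)$-DP. It errs on an atom seen $s$ times with probability at most $e^{-\epsilon s/2}$, so its minority error is at most $\exp(-\lambda(1-e^{-\epsilon/2}))$.

For $\lambda=\epsilon=10$, that error is below $10^{-4}$. Now give the atoms any fixed variance, and allow $\delta=10^{-3}$. In the limit, every private learner has minority error at least $0.49$, while the non-private error stays below $10^{-4}$.

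Theorem 1 comes from a general obstruction, which the next definition measures.

**Definition 4 (Alignment).** A map $\phi:X\to\mathbb R^D$, for any finite $D$, is *$N$-spread* if $\|\phi(x)\|\le1$ for all $x$ and
$$\mathbb E_{x\sim P}\langle v,\phi(x)\rangle^2\le\|v\|^2/N\quad\text{for all }v.$$
Its *alignment* is $\mathbb E\langle\phi(x),\phi(x')\rangle=\mathbb E_{z\sim\pi}\|T\phi(z)\|^2$, where $x,x'$ are independent draws from the same random subpopulation. Let $\kappa_N$ be the supremum of the alignment over $N$-spread maps.

For prototypes uniform on at least $N$ atoms, the one-hot encoding gives $\kappa_N=1$.

**Theorem 2.** *Consider any subpopulation model.*

*(a) Every $(\epsilon,\delta)$-DP learner satisfies*
$$\mathrm{adv}\le\sqrt{2e^{\lambda(e^\epsilon-1)}\,(\kappa_N+4\lambda\delta)}.$$

*(b) Some $(\epsilon,0)$-DP learner satisfies*
$$\mathrm{adv}\ge\frac{\lambda\kappa_N}{48}\min\Big\{\epsilon,\ \frac{\kappa_N}{3+15\lambda}\Big\}.$$

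For fixed $\epsilon,\lambda$ and $\delta\to0$, the best private advantage therefore vanishes if and only if $\kappa_N\to0$. A private learner can use the tail only if suitable features can be chosen before seeing any data. By Theorem 1(c), non-private learners have no such restriction.

**Proof sketch** We split $Th$ into two parts. The first has too few degrees of freedom to fit $N$ random labels. The second is small at a typical prototype.

**Lemma 1.** *For any learner there are $\kappa',\kappa''\ge0$ with $\kappa'+\kappa''\le\kappa_N$, and a fixed map from $h$ to a $[-1,1]$-valued function $g_h$ on prototypes, such that*
$$\mathbb E[y_1g_h(z_1)]\le\sqrt{\kappa'}\qquad\text{and}\qquad\mathbb E\|Th-g_h\|_{L^2(\pi)}^2\le\kappa''.$$

If $\kappa_N$ is small, a successful learner must make $Th-g_h$ large at the training prototypes and small almost everywhere else. Group privacy forbids this, which gives Theorem 2(a). Theorem 1(a) needs two more facts. The second of them removes all dependence on $\epsilon$ from the $\delta$ term.

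**Lemma 2.** *In the hypercube model, $\kappa_N\le N^{-\theta/\ell}$.*

**Lemma 3.** *For all $s\in\mathbb N$ and $\epsilon,\sigma,\eta>0$ there is a $t_0$, independent of $d$ and $\delta$, with the following property. In the hypercube model, draw $z\sim\pi$ and then $x_1,\dots,x_s$ independently from $K(z)$. If an $(\epsilon,\delta)$-DP algorithm maps $(x_1,\dots,x_s)$ to a set $B\subseteq\{\pm1\}^d$, then*
$$\mathbb P[z\in B]\le s\delta+\eta+t_0\,\mathbb E\,\pi(B).$$

Full proofs are in Appendix A.

### 2.4 Privacy and fairness at the cost of more data

**Theorem 3.** *Consider the hypercube model with $\epsilon\le1$.*

*(a) Let $N\ge100$, $d_0\le d\le C\log N$ and $0\le\delta\le\epsilon/N$. The number of examples per subpopulation that is necessary and sufficient for an $(\epsilon,\delta)$-DP learner to reach $\mathrm{err}_2\le1/4$ is*
$$\lambda=\Theta\Big(\frac{1+\theta\log N}{\epsilon}\Big).$$
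*The constants depend only on $C$, and $\sigma$ may depend on $N$.*

*(b) Fix $\sigma,a,\alpha>0$. If $d\ge N^a$ and $N$ is large, an $(\epsilon,0)$-DP learner reaches $\mathrm{err}_2\le\alpha$ with $\lambda=O_{\sigma,a,\alpha}(1/\epsilon)$.*

By (a), the threshold $1/\epsilon$ of [1] survives in logarithmic dimension exactly when the noise changes $O(1)$ signs per example. Part (b) shows that the condition $d\le N^{o(1)}$ in Theorem 1 cannot be relaxed. With fixed noise and boundedly many examples per subpopulation, a non-private learner needs $O(\log N)$ coordinates and a purely private one needs $N^{\Omega(1)}$.

## 3 Future work

We have not found the leading constant in Theorem 3(a), and a gap remains in intermediate dimensions. For fixed $\sigma$ and $\delta\le\epsilon/N$, our proofs place the critical value of $\epsilon\lambda$ between $\Omega(\log N/\ell)$ and $O(\log N)$.

For $\delta=0$ and $d=O(\log N)$, the $o(1)$ in Theorem 1(a) is $N^{-\Omega(1)}$. For constant $\delta>0$ we give no rate. We therefore do not claim that the theorem explains any particular finite experiment. Estimating $\kappa_N$ for real representations would be a way to test its practical relevance.

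## A Proofs

We use the following standard facts.

- **(F1) Group privacy.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP, let $S,S'$ differ in at most $s$ examples, and let $0\le F\le M$. Then $\mathbb EF(\mathcal A(S))\le e^{\epsilon s}(\mathbb EF(\mathcal A(S'))+Ms\delta)$. The two outputs are within total variation $s(\epsilon+\delta)$.
- **(F2) Exponential mechanism [16].** If changing one example changes $U_S(h)$ by at most $\epsilon/2$ for every $h$, then sampling proportionally to $e^{U_S(h)}Q(dh)$ is $(\epsilon,0)$-DP.
- **(F3) Contraction [20].** For independent uniform signs $y_i$, bounded $V\subset\mathbb R^N$ and $1$-Lipschitz $\psi$, we have $\mathbb E\sup_{v\in V}\sum_i y_i\psi(v_i)\le\mathbb E\sup_{v\in V}\sum_i y_iv_i$.
- **(F4) Hypercontractivity [14].** For $f:\{\pm1\}^d\to\mathbb R$ and $\rho\in[0,1]$, we have $\sum_{J\subseteq[d]}\rho^{|J|}\hat f(J)^2\le\|f\|_{1+\rho}^2$.
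- **(F5) Gaussian transport [21].** If $\gamma=\mathcal N(0,I_D)$, then $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for every $\nu$.

Except in Appendix A.6, $s\sim\mathrm{Bin}(m,p/N)$ is the number of examples from subpopulation 1. We write $r_h=Th-g_h$, so $|r_h|\le2$, and $\chi_J$ for the product of the coordinates in $J$. Lemma 1 gives
$$\mathrm{adv}\le\sqrt{\kappa'}+\mathbb E|r_h(z_1)|.\tag{1}$$

### A.1 Proof for Theorem 1

**(a)** Since $d\le N^{o(1)}$, we have $\ell=o(\log N)$, so $\kappa_N\to0$ by Lemma 2. Fix $\eta>0$ and an integer $s_0\ge1$. Let $B=\{z:|r_h(z)|>\eta\}$. Markov's inequality and Lemma 1 give $\mathbb E\pi(B)\le\kappa_N/\eta^2$.

Condition on $y_1$, on the positions of the examples from subpopulation 1, and on all other examples. Then $z_1\sim\pi$, its $s$ examples are independent draws from $K(z_1)$, and $B$ is an $(\epsilon,\delta)$-DP function of them. Apply Lemma 3 when $s\le s_0$, using the largest of the corresponding constants $t_0$. Averaging, and using $\mathbb P[s>s_0]\le\lambda/s_0$, we get
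$$\mathbb P[z_1\in B]\le\lambda\delta+\eta+t_0\kappa_N/\eta^2+\lambda/s_0 .$$
By (1), $\mathrm{adv}\le\sqrt{\kappa_N}+\eta+2\,\mathbb P[z_1\in B]$. Let $N\to\infty$, and then let $\eta\to0$ and $s_0\to\infty$. This gives $\mathrm{adv}\le2\lambda\delta+o(1)$, as required.

**(b), (c)** Say that $x$ and $x'$ *match* if $\langle\operatorname{sign}x,\operatorname{sign}x'\rangle\ge(1-2\theta)^2d/2$. The inner product is a sum of $d$ independent signs. Its mean is $(1-2\theta)^2d$ within a subpopulation and $0$ across subpopulations. By Hoeffding's inequality, matching misjudges a given pair with probability at most $e^{-(1-2\theta)^4d/8}\le N^{-2}$.

The learner $\mathcal A_t$ draws a uniform default label $y_0$. It independently keeps each minority example labelled $-y_0$ with probability $t$. It predicts $-y_0$ on points that match a kept example, and $y_0$ elsewhere.

With probability at least $1-\lambda/N$, the test point is judged correctly against every minority example. In that case $\mathcal A_t$ errs only if the test label is $-y_0$ and no example of its subpopulation was kept. Hence
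$$\mathrm{err}_2\le\tfrac12(1-tp/N)^m+\lambda/N\le\tfrac12e^{-t\lambda}+\lambda/N.$$
Taking $t=1$ proves (c).

For (b), take $t=2\delta$. Regard the output as $y_0$ together with, at each position, the kept example or a blank. Suppose two datasets differ at position $j$. That position is non-blank with probability at most $t/2=\delta$. On outputs where it is blank, the probabilities differ by a factor of at most $1/(1-t)\le e^\epsilon$. So $\mathcal A_t$ is $(\epsilon,\delta)$-DP. ∎

### A.2 Proof for Theorem 2

**(a)** Form $S'$ by redrawing the $s$ examples of subpopulation 1 from a fresh prototype with a fresh label. Then $h'=\mathcal A(S')$ has the same law as $h$ and is independent of $(z_1,y_1)$. In particular, $\mathbb E\,r_{h'}(z_1)^2\le\kappa''$.

Condition on $(S,S',z_1,s)$ and apply (F1) to $F(h)=r_h(z_1)^2\le4$. Dividing by $e^{\epsilon s}$ and averaging gives
$$\mathbb E\big[e^{-\epsilon s}r_h(z_1)^2\big]\le\kappa''+4\lambda\delta .$$
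Also $\mathbb Ee^{\epsilon s}\le M:=e^{\lambda(e^\epsilon-1)}$. By (1) and Cauchy–Schwarz,
$$\mathrm{adv}\le\sqrt{\kappa'}+\sqrt{M(\kappa''+4\lambda\delta)}\le\sqrt{2M(\kappa_N+4\lambda\delta)} .$$

**(b)** Choose an $N$-spread $\phi$ with alignment at least $(e/3)\kappa_N$. For $w\in\mathbb R^D$, let
$$h_w(x)=e^{(\|\phi(x)\|^2-1)/2}\sin\langle w,\phi(x)\rangle\in[-1,1].$$
The learner outputs $h_w$, with $w$ drawn proportionally to $\exp\big(\beta\sum yh_w(x)\big)\gamma(dw)$. The sum is over the minority examples. By (F2), this is $(\epsilon,0)$-DP when $0<\beta\le\epsilon/4$.

*Expanding in one subpopulation.* Let $\nu$ be the same distribution computed without the examples $x_1,\dots,x_s$ of subpopulation 1. Put $V(w)=\sum_{j\le s}h_w(x_j)$. For a test point $x\sim K(z_1)$, let $F(t)$ be the mean of $h_w(x)$ under the distribution proportional to $e^{tV}\nu$. Since $y_1$ is independent of $F$,
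$$\mathrm{adv}=\tfrac12\,\mathbb E[F(\beta)-F(-\beta)].$$
We have $F'(0)=\mathrm{Cov}_\nu(h_w(x),V)$. Moreover, $F''(t)$ is the tilted mean of the centred $h_w(x)$ times the square of the centred $V$, so $|F''|\le2s^2$.

Define $v(\nu)=\mathbb E_{z\sim\pi}\mathrm{Var}_{w\sim\nu}\,Th_w(z)$. Given $s$ and $\nu$, the mean of $F'(0)$ is $s\,v(\nu)$. Taylor's theorem gives
$$\mathrm{adv}\ge\beta\,\mathbb E[s\,v(\nu)]-\beta^2(\lambda+\lambda^2).\tag{2}$$

*Bounding the variance.* Gaussian integration by parts gives $\mathbb E_\gamma[w\,h_w(x)]=e^{-1/2}\phi(x)$. By Bessel's inequality,
$$v(\gamma)\ge e^{-1}\,\mathbb E\|T\phi\|^2\ge\kappa_N/3.$$
Since $\phi$ is $N$-spread, $w\mapsto Th_w$ is $N^{-1/2}$-Lipschitz into $L^2(\pi)$. Therefore $\sqrt{v(\gamma)}\le\sqrt{v(\nu)}+W_2(\nu,\gamma)/\sqrt N$.

If there are $n$ minority examples outside subpopulation 1, then $\mathrm{KL}(\nu\|\gamma)\le2\beta n$. By (F5),
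$$v(\nu)\ge v(\gamma)/2-W_2(\nu,\gamma)^2/N\ge\kappa_N/6-4\beta n/N.$$
Finally, $\mathbb E[sn]\le\lambda^2N$, so (2) yields
$$\mathrm{adv}\ge\beta\lambda\big(\kappa_N/6-\beta(1+5\lambda)\big).$$
Take $\beta=\frac14\min\{\epsilon,\kappa_N/(3+15\lambda)\}$. ∎

### A.3 Proof for Theorem 3

**Theorem 4 (Detailed version of Theorem 3).** *Consider the hypercube model with $\epsilon\le1$.*

*(i) If $\delta\le\epsilon/N$ and an $(\epsilon,\delta)$-DP learner has $\mathrm{err}_2\le1/4$, then*
$$\epsilon\lambda\ge\max\Big\{\frac18,\ \frac{\theta\log N}{31\ell}\Big\}.$$

*(ii) If $d\ge d_0$ and $\alpha\in(0,1)$, some $(\epsilon,0)$-DP learner has*
$$\mathrm{err}_2\le4\alpha+\frac6N+\frac{8\theta d_0+4\log(3/\alpha)}{\epsilon\lambda}.$$

*(iii) Fix $\sigma,a,t>0$ and let $k=\lceil2/a\rceil$. If $d\ge N^a$ and $N\to\infty$, some $(\epsilon,0)$-DP learner has*
$$\mathrm{err}_2\le2\Phi\big(-t(1-2\theta)^k\big)+\frac{2t^2}{\epsilon\lambda}+o(1).$$

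Theorem 3(a) follows from (i) and from (ii) with $\alpha=1/50$. Theorem 3(b) follows from (iii) with $t$ a large constant.

**Proof of (i).** Put $u=\epsilon\lambda$ and take $h'$ as in Appendix A.2. Since $\mathbb E[y_1Th'(z_1)]=0$, the total variation bound in (F1) gives
$$\tfrac12\le\mathrm{adv}\le2\lambda(\epsilon+\delta)\le4u.$$
Thus $u\ge1/8$. Theorem 2(a), Lemma 2 and $e^\epsilon-1\le2\epsilon$ give
$$\tfrac14\le2e^{2u}\big(N^{-\theta/\ell}+4u/N\big)\le8e^{3u}N^{-\theta/\ell}.$$
Hence $(\theta/\ell)\log N\le3u+\log32\le31u$. ∎

**An inequality for both upper bounds.** Let $Q$ be a fixed distribution over $\pm1$-valued classifiers, and let $L_S(h)$ count mistakes on minority examples. Put $\beta=\epsilon/2$. The learner samples from $\nu_S\propto e^{-\beta L_S}Q$, which is $(\epsilon,0)$-DP by (F2).

Condition on the pairs $(z_i,y_i)$, and let $\mathcal R(h)$ be the minority error of $h$. Then
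$$\mathbb E_Se^{-\beta L_S(h)}=\big(1-p(1-e^{-\beta})\mathcal R(h)\big)^m\le e^{-\beta pm\mathcal R(h)/2}.$$
Apply the inequality $\mathbb E_\nu G\le\mathrm{KL}(\nu\|Q)+\log\mathbb E_Qe^G$ to $G=\beta pm\mathcal R/2-\beta L_S$. Averaging over $S$ and using Jensen's inequality gives
$$\tfrac12\beta pm\,\mathbb E_S\mathbb E_{\nu_S}\mathcal R\le\mathbb E_S\big[\beta\,\mathbb E_{\nu_S}L_S+\mathrm{KL}(\nu_S\|Q)\big].$$
The distribution $\nu_S$ minimises the bracket. So for any $Q'$ that depends only on the pairs,
$$\mathrm{err}_2\le2\,\mathbb E\,\mathbb E_{Q'}\mathcal R+\frac{4\,\mathbb E\,\mathrm{KL}(Q'\|Q)}{\epsilon\lambda N}.\tag{3}$$

**Proof of (ii).** Keep only the signs of the first $d_0$ coordinates. We may then assume that $d=d_0$ and that an example is its prototype with each bit flipped independently with probability $\theta$.

*The prior.* Let $A(u,x)$ count the coordinates on which $u,x\in\{\pm1\}^d$ agree. Note that $\sum_u3^{A(u,x)}=4^d$. A *rule* is a triple $(u,j,y)\in\{\pm1\}^d\times[3^d]\times\{\pm1\}$, and its *cost* at $x$ is $j\,3^{-A(u,x)}$.

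A set of rules predicts the label of its cheapest member, with fixed conventions for ties and the empty set. Under $Q$, each rule is included independently with probability $\mu4^{-d}$, where $\mu=\alpha e^{-2\theta d}$.

*The comparison distribution.* Let $R_i$ be the set of rules with label $y_i$ and cost at most $1$ at $z_i$. Then $|R_i|=4^d$. Independently draw $H\sim Q$ and uniform rules $w_i=(u_i,j_i,y_i)\in R_i$. Let $Q'$ be the law of $H'=H\cup\{w_1,\dots,w_N\}$.

Each bit of $u_i$ agrees with $z_i$ independently with probability $3/4$. The cost $V_i$ of $w_i$ at $z_i$ satisfies $V_i\le1$ and $\mathbb P[V_i\le v]\le v$. Its cost at $x$ is $V_i3^{D_i}$, where $D_i=A(u_i,z_i)-A(u_i,x)$.

Let $x$ be a copy of $z_1$ with flip probability $\theta'\in\{0,\theta\}$, and average over the prototypes as well. Each $D_i$ is a sum of $d$ independent terms in $[-1,1]$. We have $\mathbb ED_1=\theta'd/2$ and $\mathbb ED_i=d/4$ for $i\ne1$. These means differ by at least $3g$, where $g=(1-2\theta)d/12$.

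By Hoeffding's inequality, each of the events $D_1\ge\mathbb ED_1+g$ and $D_i\le\mathbb ED_i-g$ has probability at most $e^{-g^2/(2d)}\le N^{-2}$. Also $\mathbb P[V_i\le3^{-g}]\le N^{-2}$. Therefore
$$\mathbb P\big[V_i3^{D_i}\le3^{D_1}\big]\le3N^{-2}\qquad(i\ne1).\tag{4}$$

*Error.* Take $\theta'=\theta$. The set $H'$ errs at $x$ only if some $w_i$ with $i\ne1$, or some rule of $H$, costs at most $3^{D_1}$. At most $2\cdot3^{D_1}4^d$ rules are that cheap, and $H$ is independent of $(x,D_1)$. Since $\mathbb E3^{D_1}=(1+4\theta/3)^d$,
$$\mathbb E\,\mathbb E_{Q'}\mathcal R\le3/N+2\mu(1+4\theta/3)^d\le3/N+2\alpha.$$

*Divergence.* Given the $w_i$, the law of $H'$ is $Q$ conditioned to contain them. Its density at a set $G$ is at most $\prod_i\mathbf 1\{w_i\in G\}\,4^d/\mu$, even if some $w_i$ coincide. Averaging over the $w_i$ gives
$$\frac{Q'(G)}{Q(G)}\le\prod_{i\le N}\frac{|G\cap R_i|}{\mu}.$$
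By (4) with $\theta'=0$, we have $\mathbb E|H'\cap R_1|\le1+\mu+3/N\le3$. Jensen's inequality now gives $\mathbb E\,\mathrm{KL}(Q'\|Q)\le N\log(3/\mu)$. Substitute both bounds in (3). ∎

**Proof of (iii).** Let $D=\binom dk$, so that $N/D\to0$. Put $\phi(x)=D^{-1/2}(\chi_J(\operatorname{sign}x))_{|J|=k}$, a unit vector. Use the classifiers $\operatorname{sign}\langle w,\phi(x)\rangle$ with
$$Q=\mathcal N(0,I_D),\qquad Q'=\mathcal N\Big(t\sum_iy_i\phi(z_i),\,I_D\Big).$$
Then $\mathbb E\,\mathrm{KL}(Q'\|Q)=t^2N/2$.

For $x\sim K(z_1)$, the variable $\langle\phi(z_1),\phi(x)\rangle$ has mean $(1-2\theta)^k$. Its variance is at most $k^2/d$, because terms with disjoint sets $J$ are independent. The sum $\sum_{i\ne1}y_i\langle\phi(z_i),\phi(x)\rangle$ has second moment $(N-1)/D\to0$. So under $Q'$, the margin $y_1\langle w,\phi(x)\rangle$ converges in law to $\mathcal N(t(1-2\theta)^k,1)$. Apply (3). ∎

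### A.4 Proof of Lemma 1

The operator $\Sigma f=\mathbb E[\langle h,f\rangle h]$ on $L^2(P)$ is positive semidefinite with trace at most $1$. It depends on the law of $h$, not on the realised data. Let $\tau_l$ be its positive eigenvalues and $e_l$ corresponding orthonormal eigenfunctions.

The random variables $\xi_l=\langle h,e_l\rangle/\sqrt{\tau_l}$ are orthonormal, and $h=\sum_l\sqrt{\tau_l}\,\xi_le_l$ in $L^2(P)$ almost surely. Choose the version of $e_l$ for which $\sqrt{\tau_l}\,e_l(x)=\mathbb E[\xi_lh(x)]$ at every $x$. Bessel's inequality gives
$$\sum_l\tau_le_l(x)^2\le\mathbb Eh(x)^2\le1.$$
Thus every finite truncation of $\big(\min\{\tau_l,1/N\}^{1/2}e_l\big)_l$ is $N$-spread. Let $I=\{l:\tau_l>1/N\}$, a finite set, and put
$$\kappa'=\frac1N\sum_{l\in I}\|Te_l\|^2,\qquad\kappa''=\sum_{l\notin I}\tau_l\|Te_l\|^2 .$$
By Definition 4, $\kappa'+\kappa''\le\kappa_N$.

Let $g_h$ be $\sum_{l\in I}\langle h,e_l\rangle Te_l$, clipped to $[-1,1]$. As $|Th|\le1$, clipping cannot increase the distance to $Th$. Hence
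$$\mathbb E\|Th-g_h\|^2\le\mathbb E\Big\|\sum_{l\notin I}\sqrt{\tau_l}\,\xi_l\,Te_l\Big\|^2=\kappa''.$$

For the other claim, put $\Psi(z)=(Te_l(z))_{l\in I}$. The vector $(\langle h,e_l\rangle)_{l\in I}$ has norm at most $1$. By symmetry and (F3),
$$\mathbb E[y_1g_h(z_1)]\le\mathbb E\sup_{\|v\|\le1}\frac1N\sum_iy_i\operatorname{clip}\langle v,\Psi(z_i)\rangle\le\mathbb E\Big\|\frac1N\sum_iy_i\Psi(z_i)\Big\|\le\sqrt{\kappa'}.\qquad∎$$

### A.5 Proof of Lemma 2

Use superscripts for coordinates. The posterior means $\mathbb E[z^{(k)}\mid x]=\tanh(x^{(k)}/\sigma^2)$ are independent and centred. Their second moment $\rho$ satisfies
$$\rho\le\mathbb E\big|\tanh(x^{(k)}/\sigma^2)\big|=\mathbb E\big[z^{(k)}\operatorname{sign}x^{(k)}\big]=1-2\theta.$$
It follows that the functions $\psi_J(x)=\rho^{-|J|/2}\,\mathbb E[\chi_J(z)\mid x]$ are orthonormal in $L^2(P)$.

Let $\phi$ be $N$-spread and put $\omega_J=\|\mathbb E[\phi\psi_J]\|^2$. Bessel's inequality gives $\sum_J\omega_J\le1$. The spread condition and Cauchy–Schwarz give $\omega_J\le1/N$. By Parseval's identity and Hölder's inequality, for every $q\ge1$,
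$$\mathbb E\|T\phi\|^2=\sum_J\omega_J\rho^{|J|}\le\Big(\sum_J\omega_J\rho^{q|J|}\Big)^{1/q}\le\Big(\frac{(1+\rho^q)^d}{N}\Big)^{1/q}.$$
Take $q=\ell/(2\theta)\ge1$. Then $\rho^q\le e^{-\ell}\le(\log N)/(2d)$, so $(1+\rho^q)^d\le\sqrt N$. The bound becomes $N^{-1/(2q)}=N^{-\theta/\ell}$. ∎

### A.6 Proof of Lemma 3

The case $s=0$ is immediate. Let $s\ge1$ and $\mathbf x=(x_1,\dots,x_s)$. The output $B$ has finitely many possible values. Let $\bar M$ be its law, and let $M_j$ be its conditional law given $(z,x_1,\dots,x_j)$. Then $M_0$ depends only on $z$, and $M_s$ depends only on $\mathbf x$. Put $R_j=M_j(B)/\bar M(B)$ and fix $C>e^\epsilon$.

*Step 1: privacy keeps $R_s$ comparable to $R_0$.* Given $z$, the examples are independent, so redrawing $x_j$ turns $M_j$ into $M_{j-1}$. Hence $M_j(E)\le e^\epsilon M_{j-1}(E)+\delta$ for every set $E$ of outputs. Taking $E=\{M_j>CM_{j-1}\}$ gives
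$$\mathbb P[R_j>CR_{j-1}]\le\frac{\delta}{1-e^\epsilon/C}.$$
Also $\mathbb E[R_0/R_s]\le1$. So the event $G=\{R_0/C\le R_s\le C^sR_0\}$ satisfies
$$\mathbb P[G^c]\le\frac{s\delta}{1-e^\epsilon/C}+\frac1C.\tag{5}$$

*Step 2: on $G$, noise prevents $R_0$ from being large.* Let $\rho_s<1$ be the second moment of $\mathbb E[z^{(k)}\mid\mathbf x]=\tanh(\sum_jx_j^{(k)}/\sigma^2)$. It depends only on $s$ and $\sigma$. As in Appendix A.5,
$$\big\|\mathbb E[f(z)\mid\mathbf x]\big\|_2^2=\sum_J\rho_s^{|J|}\hat f(J)^2.$$
By Cauchy–Schwarz and (F4), any fixed sets $U,W$ satisfy
$$\mathbb P[z\in U,\ \mathbf x\in W]\le\pi(U)^{1/(1+\rho_s)}\,\mathbb P[\mathbf x\in W]^{1/2}.\tag{6}$$

For $t>0$ and each output $b$ with $\bar M(b)>0$, define
$$U_b=\{z:M_0(b)\ge t\bar M(b)\},\qquad W_b=\{\mathbf x:M_s(b)\ge t\bar M(b)/C\}.$$
By Markov's inequality, these sets have probabilities at most $1/t$ and $C/t$. On $G\cap\{t\le R_0<2t\}$ we have $z\in U_B$, $\mathbf x\in W_B$ and $M_s(B)\le2tC^s\bar M(B)$. Summing over outputs and applying (6),
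$$\mathbb P[G,\ t\le R_0<2t]\le\sum_b2tC^s\bar M(b)\,\mathbb P[z\in U_b,\ \mathbf x\in W_b]\le2C^{s+1/2}t^{-\zeta},$$
where $\zeta=\frac1{1+\rho_s}-\frac12>0$. Summing over $t=t_0,2t_0,4t_0,\dots$ gives
$$\mathbb P[G,\ R_0\ge t_0]\le\frac{2C^{s+1/2}\,t_0^{-\zeta}}{1-2^{-\zeta}}.\tag{7}$$

*Step 3: the case of small $R_0$.* By the definition of $R_0$,
$$\mathbb P[z\in B,\ R_0<t_0]\le t_0\sum_b\bar M(b)\,\pi(b)=t_0\,\mathbb E\,\pi(B).\tag{8}$$

Choose $C$ so that the right side of (5) is at most $s\delta+\eta/2$ for every $\delta\le1$. Then choose $t_0$ so that the right side of (7) is at most $\eta/2$. Neither choice depends on $d$ or $\delta$. Adding (5), (7) and (8) proves the lemma. ∎
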